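# Continuation of Affine Aggregative Variational Inequalities Is PSPACE-Complete Just Beyond the Fisher–Hahn Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider affine aggregative variational inequalities on a box whose constant terms move along a polygonal path. The task is to find a final solution that is connected to a given initial one. Under the weak Fisher–Hahn condition, the Selten–Szidarovszky technique does this in polynomial time. We prove that, for data in binary, allowing any fixed positive violation of the condition makes the task PSPACE-complete. This holds for a straight path with a prescribed initial solution, and for a path of two segments whose initial solution is unique. The hard instances are single-good Cournot oligopolies with a linear price, quadratic costs, capacities and strictly concave profits, in which only the unit costs change.

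**Keywords** Variational inequality · Selten–Szidarovszky technique · Homotopy method · Cournot oligopoly · PSPACE-completeness

**Mathematics Subject Classification** 90C33 · 91A10 · 68Q17

## 1 Introduction

Once an equilibrium problem has been solved, one usually wants to know what becomes of the solution when the data change. If there are several solutions, the standard answer is to follow the connected branch of solutions through the initial one. Homotopy methods rest on this idea, and Browder's theorem [3] guarantees, for continuous problems on a box, that a branch starting at a unique solution reaches the final data.

For aggregative problems there is a short cut, the Selten–Szidarovszky technique (SS-technique), which goes back to [10, 11]. Von Mouche and Szidarovszky [14] develop it for the variational inequality

$$\sum_{i=1}^n t_i(x_i^*,x_N^*)\,(x_i-x_i^*)\le 0\quad(\mathbf x\in\mathbf X),\qquad x_N^*:=\sum_{i=1}^n x_i^*. \tag{1}$$

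Their Theorem 3.2, for $\mathbf X=\mathbb R^n_+$, identifies the whole solution set with the fixed point set of a function of one variable. It requires that the aggregate determine each $x_i$. Their local Fisher–Hahn condition LFH, namely $D_1t_i<0$ at the zeros of $t_i$, guarantees this (also see [6]).

The present article determines how far this condition can be relaxed before branches become intractable. We take $\mathbf X$ to be a box, as in the bounded case of [14, Sect. 2], and

$$t_i(x_i,y)=\alpha_i(\theta)+\beta_ix_i+\gamma_iy, \tag{2}$$

where $\theta$ is a parameter and $\alpha$ is polygonal. The threshold is exact.

- If all $\beta_i\le0$, continuation takes polynomial time, whether or not solutions are unique (Theorem 2.1).
- For every fixed $\delta>0$, continuation is PSPACE-complete if all $\gamma_i=-1$ and all $\beta_i\le\delta$. One segment suffices if the initial solution is prescribed, and two suffice if it has to be unique (Theorem 4.1).

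The first statement is little more than the SS-technique with a parameter. The second is our main result.

The closest earlier work is that of Goldberg, Papadimitriou and Savani [5]. They prove that homotopy methods are PSPACE-complete for Brouwer functions given by circuits, for graphical games and for bimatrix games. We reduce from the same problem as they do. In their setting a circuit can be written into the pattern of interactions, and finding any solution is already PPAD-complete. In our instances the players interact through one common sum, the matrix is symmetric and diagonal plus rank one, and some solution can be found in $O(n\log^2n)$ steps by a result of Vavasis [13].

Hard path following for an easy problem is also known for simplex rules on general linear programs [1, 4]. For Cournot models, Todd [12] computes equilibria with a linear price and quadratic costs, and Hajiaghayi and Mahdavi [7] prove PPAD-hardness with many markets and nonlinear prices. We know of no earlier PSPACE-hardness result for continuation with a single scalar aggregate.

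Section 2 contains the upper bounds. Section 3 shows that a simple combinatorial device, the mirror line, can carry out long computations. There we use Bennett's idea [2] of erasing intermediate results by computing them backwards. Section 4 realises a mirror line as a branch, and Sect. 5 applies the result to Cournot oligopolies. An appendix collects the facts from complexity theory that we need.

## 2 SS-Technique; with a Parameter

### 2.1 Setting

Let $\mathbf X=\prod_{i=1}^n[0,m_i]$ and let $t_i$ be given by (2). Here $\alpha:[\theta_0,\theta_1]\to\mathbb R^n$ is continuous and affine on each of finitely many explicitly listed *segments*. All data are rational and written in binary. We denote (1) at the parameter $\theta$ by $\mathrm{AVI}(\theta)$. A point $\mathbf x\in\mathbf X$ solves it if and only if, for every $i$,

$$x_i<m_i\Rightarrow t_i(x_i,x_N)\le0,\qquad x_i>0\Rightarrow t_i(x_i,x_N)\ge0. \tag{3}$$

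Let $E$ be the set of pairs $(\theta,\mathbf x)$ such that $\mathbf x$ solves $\mathrm{AVI}(\theta)$.

**Definition 2.1** An instance of BRANCH consists of the above data and a rational solution $\mathbf x^0$ of $\mathrm{AVI}(\theta_0)$. Its *branch* is the connected component of $E$ containing $(\theta_0,\mathbf x^0)$. The task is to find a point $(\theta_1,\mathbf x)$ on the branch, or to report that there is none. ⋄

### 2.2 Assumptions

We use the following assumptions, each for all $i$.

FH$_\delta$. $\beta_i\le\delta$.

COUR. $\gamma_i=-1$ and $\alpha_i$ is strictly decreasing.

As $D_1t_i=\beta_i$, Assumption FH$_0$ is the weak form of the Fisher–Hahn condition. COUR fixes the scale of $t_i$, so that the size of $\delta$ is meaningful.

### 2.3 Computation

A *pattern* selects a segment and, for each $i$, one of the conditions

$$[x_i=0,\ t_i\le0],\qquad[0\le x_i\le m_i,\ t_i=0],\qquad[x_i=m_i,\ t_i\ge0].$$

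Each pattern defines a polytope, and $E$ is the union of these polytopes.

**Proposition 2.1** *BRANCH can be solved in polynomial space.* ⋄

**Proof** A non-empty polytope lies in the branch if and only if a chain of successively intersecting polytopes joins it to one containing $(\theta_0,\mathbf x^0)$. Such a chain can be guessed one pattern at a time and checked by linear programming. By Savitch's theorem, its existence can be decided in polynomial space. Now run through all patterns, and test whether the polytope lies in the branch and has a point with $\theta=\theta_1$. □

**Theorem 2.1** *If $\beta_i>0$ for exactly $k$ indices, then BRANCH can be solved in time $9^k$ times a polynomial. In particular, it can be solved in polynomial time under FH$_0$.* ⋄

**Proof** Consider a solution with aggregate $y$ and an index $i$ with $\beta_i\le0$. If $t_i(0,y)<0$, then the first of the three conditions holds. If $t_i(m_i,y)>0$, then the third holds. Otherwise (3) implies the second. So a valid condition is determined by the signs of two affine functions of $(\theta,y)$.

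On each segment, $2n$ affine functions of two variables have $O(n^2)$ sign vectors, which can be listed in polynomial time. Thus $E$ is the union of $O(3^kn^2)$ known polytopes per segment. Compute their intersection graph by linear programming and search it. □

## 3 Mirror Lines

### 3.1 Setting

Consider a vector $\epsilon$ of bits and finitely many *mirrors* placed on a line. Each mirror owns one bit. It is *active* or *inactive* according to a rule that involves only the other bits.

A walker moves along the line. It passes through inactive mirrors. At an active mirror it flips that mirror's bit and turns back. The mirror is still active after the flip. So the motion is *reversible*: a part of a run, read backwards, obeys the same rules.

**Definition 3.1** A *mirror line* has mirrors $1,\dots,r$, from left to right. Mirror $j$ owns bit $\epsilon_j$ and has a side $s_j\in\{+1,-1\}$, a positive integer weight $W_j$ and a threshold $c_j\in\mathbb Z+\frac12$. The *load* on side $s$ is

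$$L_s(\epsilon):=\sum_{j:\ s_j=-s}W_j\epsilon_j .$$

Mirror $j$ is active if and only if $L_{s_j}(\epsilon)>c_j$. ⋄

Thus each bit can be changed at one place only, and the mirrors see nothing but two fixed linear forms.

Fix an instance $(\mathsf S,\mathsf P)$ of the problem OEOTL (see Appendix A), with line $w^0=\mathbf 0,w^1,\dots,w^J$. We construct a mirror line whose walker computes $w^J$.

### 3.2 Passes and Features

The walker will shuttle between the two outer mirrors, whose bits we call $p$ (left) and $q$ (right). Its successive *passes* are labelled by quadruples $(u,v,p,q)$. The first is $(w^0,w^1,0,0)$. It is followed, for $k=1,\dots,J-1$, by

$$(w^k,w^k,0,1),\quad(w^k,w^k,1,1),\quad(w^k,w^k,1,0),\quad(w^k,w^{k+1},0,0).$$

Let $\Omega$ be the set of these $4J-3$ passes. Note the following.

(P1) An odd-numbered pass and its successor have the same $(v,p)$ and different $q$.

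(P2) An even-numbered pass and its successor have the same $(u,q)$ and different $p$.

For $e\in\{0,1\}$, let $\phi^e(u,q)$ be $\mathsf S(u)$ if $e=q=0$, and $u$ otherwise. Let $\psi^e(v,p)$ be $\mathsf P(v)$ if $e=p=0$, and $v$ otherwise. Then

$$v=\phi^p(u,q)\quad\text{and}\quad u=\psi^q(v,p)\qquad\text{on }\Omega. \tag{4}$$

Writing $[\cdot]$ for truth values, put $\mathrm{first}:=[u=\mathbf 0]$ and $\mathrm{last}:=[\mathsf P(\mathsf S(v))\ne v]$. These equal 1 exactly in the first and in the last pass, respectively.

A *feature* is a formal symbol $f$ together with a value $f(\omega)\in\{0,1\}$ for each $\omega\in\Omega$. We use two disjoint lists of features.

- The list $\mathcal L$ of *left features* consists, in this order, of $q$, the bits $u_{i,e}:=u_i\wedge[q=e]$, the bits $u_i$, and the gates of a NAND circuit that computes $\phi^0,\phi^1$ and $\mathrm{first}$ from $(u,q)$.
- The list $\mathcal R$ of *right features* consists, in this order, of $p$, the bits $v_{i,e}:=v_i\wedge[p=e]$, the bits $v_i$, and the gates of a NAND circuit that computes $\psi^0,\psi^1$ and $\mathrm{last}$ from $(v,p)$.

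Gates are listed in topological order. Left features depend only on $(u,q)$, and right features only on $(v,p)$.

Give the features distinct weights $a(f)\in\{1,2,4,\dots\}$, using consecutive powers of two. For a set $F$ of features, put $\langle F\rangle:=\sum_{f\in F}a(f)f$.

### 3.3 Programs

A *register* is a formal integer linear combination of features. It has a value in each pass, and $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. We work with two registers $A$ and $B$.

A *step* adds a multiple $\mu f$, with $\mu\in\mathbb Z$, to $B$. It must come with a threshold $c\in\mathbb Z+\frac12$ such that

$$f(\omega)=[A(\omega)>c]\qquad(\omega\in\Omega).$$

The same operation with $A$ and $B$ interchanged is also a step. A *program* is a sequence of steps.

**Lemma 3.1** *Suppose $A=\langle F\rangle$, $f\in F$ and $\mu\in\mathbb Z$, and let $B$ be arbitrary. One can compute in polynomial time a program of at most $4|F|$ steps that leads from $(A,B)$ to $(A,B+\mu f)$.* ⋄

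**Proof** By induction on $|F|$. Let $g\in F$ have the largest weight. Then $g=[A>a(g)-\frac12]$. So one step suffices if $g=f$.

Otherwise put $K:=\|B\|+|\mu|$ and proceed as follows.

1. Add $(2K+1)g$ to $B$.
2. Subtract $a(g)g$ from $A$.
3. Add $\mu f$ to $B$, by induction.
4. Add $a(g)g$ to $A$.
5. Subtract $(2K+1)g$ from $B$.

Items 1 and 5 are steps because $A=\langle F\rangle$ at those moments. Items 2 and 4 are steps because at those moments $B$ exceeds $K+\frac12$ exactly when $g=1$. In item 3 the number $K$ is replaced by at most $3K+1$, so all numbers have polynomial length. □

**Lemma 3.2** *One can compute in polynomial time a program that leads*

$$\text{from}\quad\big(\langle\mathcal L\cup\{p\}\rangle,\ -\mathrm{first}\big)\quad\text{to}\quad\big(\langle\mathcal R\cup\{q\}\rangle,\ -\mathrm{last}\big).\quad ⋄$$

**Proof** Suppose that $(A,B)=(\langle F\rangle,0)$ and that $f=[\mu_1f_1+\mu_2f_2>c]$ on $\Omega$, with $f_1,f_2\in F\setminus\{f\}$. Then $f$ can be inserted into $F$ or deleted from it. Indeed, add $\mu_1f_1+\mu_2f_2$ to $B$ by Lemma 3.1, add $\pm a(f)f$ to $A$ in one step, and clear $B$ by Lemma 3.1.

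Now start by adding $\mathrm{first}$ to $B$, so that $B=0$. Next insert the features of $\mathcal R\setminus\{p\}$ in their order. This is possible because, by (4),

$$v_{i,1}=[\phi^1_i+p>\tfrac32],\qquad v_{i,0}=[\phi^0_i-p>\tfrac12],\qquad v_i=[v_{i,0}+v_{i,1}>\tfrac12],$$

and because the NAND of $f_1$ and $f_2$ is $[-f_1-f_2>-\frac32]$.

Then delete the features of $\mathcal L\setminus\{q\}$ in reverse order, using the same formulas with $u,\psi,q$ in place of $v,\phi,p$. Finally add $-\mathrm{last}$ to $B$. □

### 3.4 Simulation

**Proposition 3.1** *One can compute in polynomial time a mirror line and initial bits $\epsilon^0$ with the following property. A walker entering from the left passes mirror 1, never returns to the left of it, and eventually leaves on the right. Its final bits contain $w^J$ at known positions.* ⋄

**Proof** Take the program of Lemma 3.2. Let $(A_k,B_k)$ be the registers after $k$ steps, and let step $l$ add $\mu_lf_l$. Put $\mathbf d_l:=(\mu_l,0)$ if it changes $A$, and $\mathbf d_l:=(0,\mu_l)$ if it changes $B$. Fix an integer $H$ larger than all $\|A_k\|$, $\|B_k\|$, $|\mu_l|$ and the absolute values of all thresholds in the program.

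*The mirrors.* The first and the last mirror have side $-1$. They own the bits $p$ and $q$, with weights $a(p)$ and $a(q)$. Between them comes one *block* of four mirrors for each step, in the order of the steps. Block $l$ has weights

$$4H,\quad 4H+\mu_l,\quad 4H,\quad 4H.$$

Its sides are $(-,+,+,-)$ if the step changes $B$, and $(+,-,-,+)$ if it changes $A$.

We say that block $l$ is in state $z_l=0$ if its bits are $1010$, and in state $z_l=1$ if they are $0101$. Changing $z_l$ from 0 to 1 adds $\mathbf d_l$ to $(L_+,L_-)$.

*The intended bits.* For a pass $\omega$ and a stage $k$, define $\epsilon(\omega,k)$ by taking $p$ and $q$ from $\omega$ and putting

$$z_l=[l\le k]\,f_l(\omega)+[f_l\in\mathcal L]\,(1-f_l(\omega)). \tag{5}$$

Comparing the coefficients of the left features at the two ends of the program gives

$$\sum_{l:\ f_l\in\mathcal L}\mathbf d_lf_l=\big(a(q)q-\langle\mathcal L\rangle,\ \mathrm{first}\big)=\big(a(p)p+a(q)q,\ 0\big)-(A_0,B_0).$$

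Together with (5), this shows that the loads of $\epsilon(\omega,k)$ are

$$(L_+,L_-)=(A^*,B^*)+\big(A_k(\omega),B_k(\omega)\big), \tag{6}$$

where $A^*$ and $B^*$ are computable integers independent of $\omega$ and $k$. From now on we measure loads and thresholds from $(A^*,B^*)$.

*The thresholds.* The first and the last mirror of the line get threshold $-\frac12$. In each block, mirrors 2 and 3 get the threshold $c$ of the step, and mirrors 1 and 4 get $H+\frac12$.

*Crossing a block.* We claim that a walker entering block $k$ from the left with bits $\epsilon(\omega,k-1)$ leaves it on the right with bits $\epsilon(\omega,k)$. By symmetry, suppose that the step changes $B$. Write $(A,B)$ for the loads on entry, which are given by (6).

If $f_k(\omega)=0$, then $A<c$ and $B<H$. All four mirrors are inactive, in agreement with (5).

If $f_k(\omega)=1$, then $A>c$ and $z_k=0$. Note that $A-4H<c$, that $B+\mu_k<H$ and that $B+\mu_k+4H>3H$. So the run is as follows.

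| event | bits | loads |
|---|---|---|
| passes 1 | 1010 | $(A,\ B)$ |
| turns at 2 | 1110 | $(A,\ B+\mu_k+4H)$ |
| turns at 1 | 0110 | $(A-4H,\ B+\mu_k+4H)$ |
| passes 2 and 3, turns at 4 | 0111 | $(A,\ B+\mu_k+4H)$ |
| turns at 3, passes 4 | 0101 | $(A,\ B+\mu_k)$ |

This proves the claim. By reversibility, a walker entering from the right with $\epsilon(\omega,k)$ leaves on the left with $\epsilon(\omega,k-1)$.

*The whole run.* Let $\epsilon^0$ be the bits of the first pass at stage 0. By (6), at stage 0 the first mirror is inactive exactly in the first pass. At the final stage the last mirror is inactive exactly in the last pass.

By (5), at the final stage the block states depend only on $(v,p)$. So, by (P1), turning at the last mirror changes the bits of an odd-numbered pass into those of its successor. At stage 0 the block states depend only on $(u,q)$. So, by (P2), turning at the first mirror does the same for an even-numbered pass.

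Thus the walker performs all passes in order and then leaves on the right. At that moment a block with $f_l=v_i$ is in state $w^J_i$. □

## 4 Continuation; Without the Fisher–Hahn Condition

### 4.1 Setting

Fix a rational $\delta>0$. Take the mirror line and the bits $\epsilon^0$ of Proposition 3.1, and put

$$R:=3r,\qquad W:=\sum_jW_j,\qquad\kappa:=\frac1{1000R^2W},\qquad D:=\frac1{\kappa\delta},$$

$$\theta_0:=-\frac4{\kappa R},\qquad\theta_1:=R+1.$$

We use $R$ *switching players*. Each has a side $\sigma_i$ and a weight $\lambda_i$, given for $j=1,\dots,r$ by the following table.

| player $i$ | $3j$ | $3j-1$ | $3j-2$ |
|---|---|---|---|
| $\sigma_i$ | $s_j$ | $-s_j$ | $s_j$ |
| $\lambda_i$ | $DW_j$ | $\kappa DW_j$ | $2DW_j$ |

Player $3j$ represents mirror $j$, and the other two serve to set its initial bit. Note that $\lambda_i\ge1/\delta$. Put $\Lambda:=\sum_i\lambda_i$.

The variable $\eta$ will be a shifted aggregate. Define

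$$\rho_i(\theta):=1+\kappa\,(i^2-2i|\theta|-3R\theta),\qquad\ell_i(\theta,\eta):=\rho_i(\theta)-\sigma_i\eta .$$

We call $\ell_i$ the *slack* of player $i$, and the set $\{\ell_i=0\}$ its *wall*. Direct computation gives

$$|\rho_i(\theta)-1|\le0.011/W\quad(|\theta|\le R+1),\qquad|\rho_i'|\le0.005, \tag{7}$$

$$\rho_l(\theta)-\rho_i(\theta)=\kappa\big((l-|\theta|)^2-(i-|\theta|)^2\big), \tag{8}$$

$$\rho_i(\theta)\ge1+\kappa R|\theta|\quad(\theta\le0). \tag{9}$$

So for $|\theta|\le R+1$ the walls bound a channel close to $|\eta|\le1$. Near $|\theta|=i$, wall $i$ is the innermost one on its side. We shall steer the aggregate towards each wall in turn. Whether it reaches the wall will depend on the other players, and if it does, the branch will turn back.

### 4.2 Thresholds

Let $\mathcal K$ consist of the numbers $3j$ for all $j$, and of $-3j,\ -3j+1,\ -3j+2$ for those $j$ with $\epsilon^0_j=1$. For $k\in\mathcal K$, $i:=|k|$ and $\epsilon\in\{0,1\}^R$, define

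$$P_k(\epsilon):=\sum_{l:\ \sigma_l=-\sigma_i}\lambda_l\epsilon_l\big(\rho_l(k)+\rho_i(k)\big)-\kappa\sum_{l:\ \sigma_l=\sigma_i}\lambda_l\epsilon_l(l-i)^2. \tag{10}$$

This does not depend on $\epsilon_i$. Place at each $k\in\mathcal K$ a mirror that owns bit $|k|$ and is active when $P_k(\epsilon)>\tau_k$.

**Lemma 4.1** *One can compute in polynomial time thresholds $\tau_k$ such that a walker entering from the left with $\epsilon=\mathbf 0$ has the following properties.*

1.  *It never meets a mirror with $P_k(\epsilon)=\tau_k$.*
2.  *It crosses the point $0$ exactly once, with known bits.*
3.  *It leaves on the right, with $(\epsilon_3,\epsilon_6,\dots,\epsilon_{3r})$ equal to the final bits in Proposition 3.1.* ⋄

**Proof** Treat the negative triples from left to right. For one of them write $a=3j$, $b=3j-1$, $c=3j-2$ and $\lambda=\lambda_a$. Let $\bar\epsilon$ be the bits on arrival, so that $\bar\epsilon_a=\bar\epsilon_b=\bar\epsilon_c=0$. Put

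$$\tau_{-a}:=P_{-a}(\bar\epsilon)+\kappa\lambda,\qquad\tau_{-b}:=P_{-b}(\bar\epsilon)+3\lambda,\qquad\tau_{-c}:=P_{-c}(\bar\epsilon)-\kappa\lambda .$$

Let $w_{il}$ be the coefficient of $\epsilon_l$ in $P_{-i}$. By (7) and (10),

$$w_{ab}>\kappa\lambda,\qquad 0<w_{ba}<3\lambda<w_{bc},\qquad 0<w_{cb}<3\kappa\lambda,\qquad w_{ca}=-4\kappa\lambda .$$

Listing the bits as $\epsilon_a\epsilon_b\epsilon_c$, the run is therefore as follows. The walker passes $-a$ and $-b$ and turns at $-c$, giving $001$. It turns at $-b$, giving $011$, and again at $-c$, giving $010$. It passes $-b$ and turns at $-a$, giving $110$. Then it passes $-b$ and $-c$. All comparisons are strict.

So the walker arrives at $0$ with $\epsilon_{3j}=\epsilon_{3j-1}=\epsilon_j^0$ and $\epsilon_{3j-2}=0$ for all $j$.

Now put $\tau_{3j}:=2Dc_j$. As long as all bits $\epsilon_{3j-2}$ vanish, (7) and (10) give

$$\big|P_{3j}(\epsilon)/D-2L_{s_j}(\epsilon_3,\dots,\epsilon_{3r})\big|\le0.022+\kappa R^2W+3\kappa W<1 .$$

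As $2L_{s_j}$ is even and $2c_j$ is odd, the comparison at $3j$ is strict and has the same outcome as that at mirror $j$ of the mirror line. Now apply Proposition 3.1. □

### 4.3 The Variational Inequality

Put $M:=100\,(1+\Lambda+\max_k|\tau_k|)$. For $k\in\mathcal K$ and $i=|k|$, let

$$\nu_k:=k+\frac{\sigma_i\rho_i(k)}{100},\qquad h_k:=\rho_i(k)-\frac{\tau_k}M\ \in[0.97,\,1.03].$$

Define

$$\zeta(\nu):=\sum_{k\in\mathcal K}\sigma_{|k|}\max\{0,\ h_k-8|\nu-\nu_k|\},\qquad G(\theta,\eta):=M\Big(\eta-\zeta\big(\theta+\tfrac\eta{100}\big)\Big).$$

The $k$-th term of $\zeta$ is a tent supported in $[k-0.14,\,k+0.14]$. Hence $|\zeta|\le1.03$ and $|\zeta'|\le8$, and $G$ increases in $\eta$ with slope at least $0.92M$.

The next lemma produces $G$ from affine players.

**Lemma 4.2** *One can compute in polynomial time data (2) satisfying COUR and FH$_\delta$, with $\alpha$ affine on $[\theta_0,0]$ and on $[0,\theta_1]$, such that the following holds. An explicit affine map sends $E$ homeomorphically onto the set of $(\theta,\eta,\xi_1,\dots,\xi_R)$ with $\theta\in[\theta_0,\theta_1]$,*

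$$G(\theta,\eta)+\sum_i\sigma_i\xi_i=0, \tag{11}$$

*and, for each $i\le R$,*

$$[\xi_i=0,\ \ell_i\ge0]\quad\text{or}\quad[\xi_i=\lambda_i\ell_i,\ 0\le\ell_i\le3]\quad\text{or}\quad[\xi_i=3\lambda_i,\ \ell_i\le3]. \tag{12}$$

*The map preserves $\theta$, and all these points have $|\eta|<1.1$.* ⋄

**Proof** Let $\eta:=y-\bar y+10\theta$, where the constant $\bar y$ is fixed below.

*Switching players.* Let $m_i:=3\lambda_i$. Put $\xi_i:=m_i-x_i$ if $\sigma_i=+1$ and $\xi_i:=x_i$ if $\sigma_i=-1$. Define

$$t_i:=\sigma_i(\ell_i-\xi_i/\lambda_i).$$

This has the form (2) with $\gamma_i=-1$ and $\beta_i=1/\lambda_i\le\delta$. The slope of $\alpha_i$ is $\sigma_i\rho_i'-10<0$. Condition (3) becomes (12).

*Steering players.* Each further player has

$$t=\frac{a_0+a_1\theta-x}{a_2}-\eta\qquad\text{with }a_2>0\text{ and }a_1<10a_2 .$$

This has the form (2) with $\beta<0$, $\gamma=-1$ and $\alpha$ affine and strictly decreasing. By (3), its $x$ is the projection of $a_0+a_1\theta-a_2\eta$ onto $[0,m]$.

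With $\nu=\theta+\eta/100$ we have

$$\eta-10\theta-G=\big((9M-10)\theta-(0.91M-1)\eta\big)-M\big(9\nu-\zeta(\nu)\big). \tag{13}$$

Consider the rectangle $[\theta_0,\theta_1]\times[-2,2]$. On it, the first term of (13) is, up to a constant, the $x$ of one steering player with sufficiently large $a_0$ and $m$. Note that $9M-10<10(0.91M-1)$.

The function $M(9\nu-\zeta(\nu))$ is strictly increasing and piecewise affine. For each of its pieces $[\nu',\nu'']$ in $[\theta_0-1,\theta_1+1]$, with slope $g>0$, add a steering player whose $x$ is the projection of $g(\nu''-\nu)$ onto $[0,g(\nu''-\nu')]$. Together these players give the second term of (13), including its sign, up to a constant.

So the total $Y(\theta,\eta)$ of the steering players is everywhere non-increasing in $\eta$. On the rectangle it equals $\eta-10\theta-G+Y_0$ for a constant $Y_0$.

*The aggregate.* Put $\bar y:=Y_0+3\sum_{i:\,\sigma_i=+1}\lambda_i$. The equation $y=x_N$ then reads

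$$\tilde G+\sum_i\sigma_i\xi_i=0,\qquad\text{where }\tilde G:=\eta-10\theta+Y_0-Y.$$

Both $\tilde G$ and $G$ increase in $\eta$, and they agree on the rectangle. Moreover

$$\pm G(\theta,\pm1.1)\ge0.07M>3\Lambda\ge\Big|\sum_i\sigma_i\xi_i\Big|.$$

So each of the two equations forces $|\eta|<1.1$, and they are equivalent. Finally, $\mathbf x$ is a continuous function of $(\theta,\eta,\xi)$. □

We identify $E$ with the set described in Lemma 4.2.

### 4.4 Structure of the Branch

For $\epsilon\in\{0,1\}^R$, put

$$F_\epsilon:=G+\sum_l\sigma_l\lambda_l\epsilon_l\ell_l .$$

This function increases in $\eta$ with slope at least $0.92M-\Lambda>0$. So it has a unique zero $\eta_\epsilon(\theta)$, which is continuous and piecewise affine in $\theta$. *Sheet* $\epsilon$ is the curve given by $\eta=\eta_\epsilon(\theta)$ and $\xi_l=\epsilon_l\lambda_l\ell_l$.

Suppose $|\theta|\le R+1$. By (7), $\pm F_\epsilon(\theta,\pm1.1)\ge0.07M-3\Lambda>0$. Hence $|\eta_\epsilon(\theta)|<1.1$ and all slacks on the sheet are less than 3. Therefore, in this range, a point of a sheet belongs to $E$ if and only if all its slacks are non-negative.

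**Lemma 4.3** *Consider sheet $\epsilon$ for $|\theta|\le R+1$, and let $I_k:=[k-\frac14,k+\frac14]$ for $k\in\mathcal K$.*

1.  *Outside the intervals $I_k$, all slacks are positive.*
2.  *If $P_k(\epsilon)<\tau_k$, then all slacks are positive on $I_k$.*
3.  *If $P_k(\epsilon)>\tau_k$, then there are $\theta'<k<\theta''$ in the interior of $I_k$ with the following properties. On $]\theta',\theta''[$ the slack $\ell_{|k|}$ is negative. At $\theta'$ and $\theta''$ it is zero and the other slacks are positive. Elsewhere on $I_k$ all slacks are positive. The sheet obtained by flipping bit $|k|$ has the same $\theta'$ and $\theta''$ and meets sheet $\epsilon$ at both.* ⋄

**Proof** Evaluate $F_\epsilon$ along wall $i$:

$$\Phi_i(\theta):=\sigma_iF_\epsilon\big(\theta,\sigma_i\rho_i(\theta)\big)=M\rho_i(\theta)-M\sigma_i\,\zeta\Big(\theta+\frac{\sigma_i\rho_i(\theta)}{100}\Big)+e_i(\theta).$$

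By (7), the remainder satisfies $|e_i|\le3\Lambda$ and $|e_i'|\le0.01\Lambda$. As $F_\epsilon$ increases strictly in $\eta$, the slack $\ell_i$ on the sheet has the sign of $\Phi_i$.

We have $\Phi_i\ge0.98M-3\Lambda>0$ unless the argument of $\zeta$ lies under a tent of side $\sigma_i$. That can happen only in the interior of an interval $I_k$ with $\sigma_{|k|}=\sigma_i$. This proves part 1. It also shows that on $I_k$ the players on the side opposite to $\sigma_{|k|}$ have positive slack.

Now let $i=|k|$ and $\theta\in I_k$. By (8), every other player on side $\sigma_i$ has a strictly larger slack than player $i$. So it remains to study $\Phi_i$.

The argument of $\zeta$ increases with slope at least $0.99$ and equals $\nu_k$ at $\theta=k$. Under the tent, the middle term of $\Phi_i$ therefore has a slope of absolute value at least $7M$. The slopes of the other two terms total at most $0.01M$ in absolute value. So under the tent, $\Phi_i$ is strictly decreasing for $\theta<k$ and strictly increasing for $\theta>k$. On the rest of $I_k$ it is positive. By (8), (10) and the definition of $h_k$,

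$$\Phi_i(k)=\tau_k-P_k(\epsilon).$$

This gives part 2 and the sign statements of part 3. Finally, $\ell_i=0$ on wall $i$. So neither $\Phi_i$ nor the point of the sheet at a zero of $\Phi_i$ depends on $\epsilon_i$. □

**Proposition 4.1**

1.  *$\mathrm{AVI}(\theta_0)$ has a unique solution.*
2.  *The branch through it is a polygonal path that meets $\theta=0$ exactly once, in a point computable in polynomial time.*
3.  *The branch has exactly one point with $\theta=\theta_1$, and $w^J$ can be read off from this point.* ⋄

**Proof** 1. By (9), $\rho_i(\theta_0)\ge5$. As $|\eta|<1.1$, all slacks exceed 3. Now (12) gives $\xi=\mathbf 0$, and (11) gives $\eta=0$. This point is a solution.

2 and 3. For $\theta\le-R-1$, sheet $\mathbf 0$ has $\eta=0$ and, by (9), positive slacks. Follow it from $\theta_0$, and then follow the walker of Lemma 4.1, always on the sheet of its current bits. When the walker turns at a mirror $k$, go as far as the nearer of the points $\theta',\theta''$ of Lemma 4.3(3). There change to the sheet with bit $|k|$ flipped, and reverse direction.

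By Lemmas 4.1(1) and 4.3, this traces a polygonal path $\mathcal C\subseteq E$. It is compact and connected. To see that it is a component, it suffices to show that it is open in $E$.

Take a point of $\mathcal C$, lying on sheet $\epsilon$. It has $\xi_i<3\lambda_i$ for all $i$. So, by (12), every nearby point of $E$ has $\xi_i\in\{0,\lambda_i\ell_i\}$ and $\ell_i\ge0$. If $\ell_i>0$ at the given point, then these two values stay apart, and nearby points have $\xi_i=\epsilon_i\lambda_i\ell_i$.

Away from the turning points this applies to all $i$. Nearby points of $E$ then lie on sheet $\epsilon$, by (11), and hence on $\mathcal C$. At a turning point at mirror $k$ it applies to all $i\ne|k|$. Nearby points of $E$ then lie on one of the two sheets that meet there, outside $]\theta',\theta''[$. Again they lie on $\mathcal C$.

So $\mathcal C$ is the branch. By Lemma 4.1(2), it meets $\theta=0$ once, on a known sheet. That point is found by solving one monotone piecewise affine equation in $\eta$.

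The path reaches $\theta_1$ only at its end, where all slacks are positive. There $\epsilon_i=1$ if and only if $\xi_i>0$. By Lemma 4.1(3) and Proposition 3.1, these bits contain $w^J$. □

### 4.5 Hardness

**Theorem 4.1** *Fix $\delta>0$. Under Assumptions COUR and FH$_\delta$, BRANCH is PSPACE-complete in each of the following two cases.*

(a). *$\alpha$ is affine.*

(b). *$\alpha$ has two segments and $\mathrm{AVI}(\theta_0)$ has a unique solution.*

*This remains true if the branch is promised to be a polygonal path with exactly one point at $\theta_1$.* ⋄

**Proof** Proposition 2.1 gives the upper bound. For the lower bound we may decrease $\delta$ to a rational number. All constructions above take polynomial time. So Proposition 4.1 reduces OEOTL to case (b).

For case (a), restrict the parameter to $[0,\theta_1]$, where $\alpha$ is affine, and start at the point of Proposition 4.1(2). The remaining part of $\mathcal C$ is compact, connected and open in the restricted solution set. Hence it is the new branch, and it has the same end point. □

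## 5 Application to Cournot Equilibria

Consider a single-good Cournot oligopoly with capacities $m_i$, price function $\bar p-y$ and cost functions

$$C_i(x_i)=\big(\bar p-\alpha_i(\theta)\big)x_i-\tfrac12(1+\beta_i)x_i^2 .$$

Firm $i$ has marginal profit $\alpha_i(\theta)+\beta_ix_i-y$. Under COUR all unit costs rise with $\theta$, and nothing else changes. For affine $\alpha$, one may read $\theta$ as the rate of an emission tax and $-\alpha_i'$ as the emission of firm $i$ per unit. For large $\bar p$, prices and marginal costs are positive throughout.

The profit of firm $i$ has second derivative $\beta_i-1$ in its own output. So for $\beta_i<1$ it is strictly concave, and the Cournot equilibria are exactly the solutions of $\mathrm{AVI}(\theta)$; see [14, Proposition 5.1].

**Corollary 5.1** *Fix $0<\delta<1$ and consider these oligopolies with $C_i''\ge-1-\delta$ for all $i$.*

1.  *For each $\theta$, some equilibrium can be computed in polynomial time.*
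2.  *If $C_i''\ge-1$ for all $i$, then BRANCH can be solved in polynomial time.*
3.  *In general, BRANCH is PSPACE-complete. This holds for linearly rising unit costs and a prescribed initial equilibrium. It also holds for unit costs that rise in two linear stages, starting from a game with a unique equilibrium.* ⋄

**Proof** 1. Every local minimiser of $\frac12y^2-\sum_i(\alpha_ix_i+\frac12\beta_ix_i^2)$, subject to $\mathbf x\in\mathbf X$ and $y=x_N$, satisfies (3). Vavasis [13] computes, in $O(n\log^2n)$ steps, a local minimiser of any separable quadratic function on a box with one linear equality constraint.

2 and 3. As $\beta_i=-1-C_i''$, these follow from Theorems 2.1 and 4.1. □

## 6 Conclusions

For affine aggregative variational inequalities on a box, the weak Fisher–Hahn condition lets the SS-technique describe all branches with polynomially many pieces. Unless P = PSPACE, no polynomial-time continuation method survives a relaxation of this condition by a fixed margin. This applies to every algorithm that finds the end of the branch, whether or not it follows the branch.

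The reduction uses many players with $\beta_i>0$, as Theorem 2.1 leads one to expect. It also uses capacities and numbers of exponential magnitude. Its branches repeatedly reverse direction in $\theta$, so the result concerns continuation and not the adjustment of a market over time. We leave open whether hardness persists with polynomially bounded data, or with a single segment and a unique initial solution.

## Appendix A: Complexity Notions

We call a search problem *PSPACE-complete* if it can be solved in polynomial space and every problem in PSPACE can be solved in polynomial time with an oracle for it. Savitch's theorem [9] implies that nondeterministic and deterministic polynomial space coincide.

An instance of OEOTL ("other end of this line") consists of Boolean circuits $\mathsf S,\mathsf P:\{0,1\}^d\to\{0,1\}^d$. There is an arc from $u$ to $v$ if $\mathsf S(u)=v$ and $\mathsf P(v)=u$. The vertex $\mathbf 0$ is required to have an outgoing arc and no incoming arc.

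Following the arcs from $\mathbf 0$ therefore gives distinct vertices $w^0=\mathbf 0,w^1,\dots,w^J$, where $J\ge1$ and $\mathsf P(\mathsf S(w^J))\ne w^J$. The task is to find $w^J$. This problem is PSPACE-complete; see [8, Theorem 2] and [5, Sect. 2.2].

## References

1. Adler, I., Papadimitriou, C.H., Rubinstein, A.: On simplex pivoting rules and complexity theory. In: Integer Programming and Combinatorial Optimization (IPCO), pp. 13–24. Springer (2014)
2. Bennett, C.H.: Logical reversibility of computation. IBM J. Res. Dev. **17**, 525–532 (1973)
3. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
4. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 201–208 (2015)
5. Goldberg, P.W., Papadimitriou, C.H., Savani, R.: The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. **1**(2) (2013). arXiv:1006.5352
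6. Hahn, F.H.: The stability of the Cournot oligopoly solution. Rev. Econ. Stud. **29**, 329–331 (1962)
7. Hajiaghayi, M., Mahdavi, M.: Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931 (2026)
8. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. **48**, 498–532 (1994)
9. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. J. Comput. Syst. Sci. **4**, 177–192 (1970)
10. Selten, R.: Preispolitik der Mehrproduktenunternehmung in der statischen Theorie. Springer, Berlin (1970)
11. Szidarovszky, F., Yakowitz, S.: A new proof of the existence and uniqueness of the Cournot equilibrium. Int. Econ. Rev. **18**, 787–789 (1977)
12. Todd, M.J.: Computation, multiplicity, and comparative statics of Cournot equilibria in integers. Math. Oper. Res. **41**, 1125–1134 (2016)
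13. Vavasis, S.A.: Local minima for indefinite quadratic knapsack problems. Math. Program. **54**, 127–153 (1992)
14. von Mouche, P.H.M., Szidarovszky, F.: Aggregative variational inequalities. J. Optim. Theory Appl. **196**, 1056–1092 (2023)
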